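# Short proofs for verifying quantum learning and testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Caro, Eisert, Hinsche, Ioannou, Nietner and Sweke proved a dichotomy for a verifier that can hold only one copy of an unknown quantum state. Over a classical channel, an untrusted prover is useless for many-vs-one testing. Over a quantum channel, it yields large savings for purity testing, tomography and agnostic learning. We give a complete proof of this dichotomy.

1. The negative half already has a one-paragraph proof. We recall it and do not improve on it.
2. For the positive half, we replace universal verified blind quantum computing by two short symmetry arguments, and we obtain both tomography theorems from a single test.

The simpler proof also gives more. The verifier's cost for agnostic rank-$k$ tomography drops from $O(k^2/\varepsilon^4)$ to $O(k/\varepsilon^2)$ copies, and every multi-copy state test can be delegated in a black-box way.

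## 1 Introduction

Joint measurements on several copies of a quantum state can save exponentially many samples, but they require quantum memory. A learner without such memory may turn to a server that it does not trust. Caro et al. [CEH+24] showed that this can help greatly if the learner can send quantum messages. Their three learning protocols all invoke the universal verified blind quantum computing (VBQC) scheme of Fitzsimons and Kashefi [FK17], so a complete proof of their results includes the security analysis of that scheme. This suggests a question:

> *How much verification machinery does delegated quantum learning really need?*

Very little is needed. Known states cost the verifier no queries, so it can hide its data among as many of them as it likes. A prover who cannot locate the data cannot lie about the data alone.

### 1.1 Framework

We use the model of [CEH+24]. A verifier $V$ and a prover $P$ have private oracles $\mathsf O_V(x)$ and $\mathsf O_P(x)$ for an unknown instance $x$. They form an *interactive proof (IP) with error $\delta$* if two conditions hold for every $x$.

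- **Completeness:** Interacting with $P$, the verifier outputs a valid solution with probability at least $1-\delta$.
- **Soundness:** Interacting with any prover, the verifier outputs an invalid solution with probability less than $\delta$. It is allowed to abort.

A dishonest prover is unbounded and may know $x$. In a *many-vs-one* task, one must accept a fixed instance $x_A$ and reject all instances in a set $\mathcal X_R$.

For quantum tasks, a query returns a copy of a state $\rho$ on $\mathbb C^d$. A *single-copy* verifier holds at most one copy at a time. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\lambda=\ln(2/\delta)$.

### 1.2 Overview of main results

Theorems A–D together contain the main results of [CEH+24], namely its Theorems 1–5 and their formal versions.

#### 1.2.1 Limitations of interactive proofs

**Theorem A** (Many-vs-one tasks). *Suppose that algorithms in a class $\mathsf A$ need $m$ queries to $\mathsf O_V$ to solve a many-vs-one task with error $\delta$. Let $(V,P)$ be an IP for the task with error $\delta$ and $V\in\mathsf A$. If the interaction of $V^{\mathsf O_V(x)}$ with $P^{\mathsf O_P(x_A)}$ can be simulated in $\mathsf A$ for all $x$, then $V$ makes at least $m$ queries.*

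#### 1.2.2 Power of interactive proofs

Each IP below has error $\delta$, a single-copy verifier and a multi-copy prover. Only the verifier's messages are quantum. An IP is *black-box* if $V$ needs to know only the task and the number of copies with which $P$ can solve it.

**Theorem B** (Purity testing). *There is a black-box IP for deciding whether $\rho$ is pure or maximally mixed in which $V$ makes $O(\lambda)$ queries and $P$ makes none. The communication is $O(\lambda)$ qudits and bits. For $d=2^n$, the verifier runs $O(\lambda)$ circuits of depth $O(\log n)$, and the prover runs $O(\lambda)$ SWAP tests.*

**Theorem C** (Full and agnostic rank-$k$ tomography). *For $1\le k\le d$ there is an IP that, for arbitrary $\rho$, finds a state $\hat\rho$ of rank at most $k$ with*
$$\|\rho-\hat\rho\|_1\le\min_{\text{states }\tau,\ \operatorname{rank}\tau\le k}\|\rho-\tau\|_1+\varepsilon .$$
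*The verifier makes $O(k\lambda/\varepsilon^2)$ queries and the prover makes $O(dk\lambda/\varepsilon^2)$. Full tomography is the case $k=d$.*

**Theorem D** (Agnostic stabilizer learning). *Let $|\psi\rangle$ be an unknown $n$-qubit pure state, and put $\ell(S)=1-|\langle S|\psi\rangle|^2$ for stabilizer states $S$. There is an IP that finds $S$ with $\ell(S)\le 8\min_{S'}\ell(S')+\varepsilon$. The verifier makes $O(\lambda/\varepsilon^2)$ queries and the prover makes $O(n\lambda+\lambda/\varepsilon^2)$. The verifier's time and the communication are $\operatorname{poly}(n,1/\varepsilon,\lambda)$.*

The table compares the proofs of the three learning theorems.

| Task | Verification in [CEH+24] | Verification here |
|---|---|---|
| Full tomography | VBQC and an imported certification theorem | Shuffling and one variance bound |
| Agnostic rank $k$ | VBQC, four separate estimates, and imported analyses of top-$k$ spectrum estimation and principal component analysis | The same protocol and one matrix identity |
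| Stabilizer learning | VBQC and imported fidelity bounds | Bell sampling with product-state tests, with the fidelity bounds proved here |

Two limits should be stated. First, the simplification concerns Theorems B–D; the proof of Theorem A is that of [CEH+24]. Second, like the tomography theorems it replaces, Theorem C bounds only queries. Our protocol for it has communication exponential in $d^2$, an overhead that VBQC avoids.

### 1.3 Related work

The framework originates in PAC verification [GRSY21]. The simulation behind Theorem A appears in [MS23, CHI+24] and, in general form, in [CEH+24]. We know of no proofs of the positive theorems other than those in [CEH+24].

Planting instances with known answers is an old idea. Examples are the ringers of Golle and Mironov [GM01] and the hiding protocol of Bogdanov and Trevisan [BT06]. The closest precursor of our Lemma 1 is the purity protocol of [CEH+24], whose test states and random unitaries we reuse. Our additional observation is that, once some errors on the tests are tolerated, a net of test states makes masking unnecessary. For copy access to states, this answers the question of [CEH+24] about generic black-box IPs.

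Lemma 3 is a known-reference version of the Hilbert–Schmidt test of Bădescu, O'Donnell and Wright [BOW19]. Lemma 4 adapts a block decomposition from [OW16], also used in [CEH+24]. Lemma 5 is known [GNW21, GIKL24, HLK24]. The tests in Lemma 6 follow Broadbent's $X$- and $Z$-tests [Bro18], and the analysis in the Bell basis is in the spirit of [SP00]. Caro et al. already remark that Bell sampling should permit a lighter protocol. We prove all these lemmas in full.

### 1.4 Directions for future work

**Efficient shuffling:** Is there an equally short proof of Theorem C with communication polynomial in $d$?

### 1.5 Structure of this work

Section 2 lists the imported results. Section 3 proves Theorem A, and Section 4 proves Theorems B–D.

## 2 Setting and preliminaries

We write $\|\cdot\|_p$ for Schatten norms. As in [CEH+24], a verifier with no time bound can prepare any state from its classical description.

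Besides textbook inequalities, we import three results from works on which [CEH+24] also relies. None concerns untrusted parties. The first two only supply the honest prover's hypothesis, and the third only makes a circuit shallow.

**Fact 1** ([OW16, Corollary 1.4]). From $O(d\lambda/\eta^2)$ copies of $\rho$, one can find a state $\sigma$ with $\|\rho-\sigma\|_2\le\eta$, with probability at least $1-\delta$.

**Fact 2** ([CGYZ24, Corollary 6.3] with $\tau=1/5$). Let $0<\gamma\le1/5$ and suppose $\min_S\ell(S)\le4/5$. From $O(n\lambda+\lambda/\gamma^2)$ copies of $|\psi\rangle$, one can find a stabilizer state whose loss is within $\gamma$ of the minimum, with probability at least $1-\delta$.

**Fact 3** ([SHH24, Corollary 1]). For fixed $m$, there is a random $n$-qubit circuit $U$ of depth $O(\log n)$ such that, for every state $\rho$, the state $\mathbf E\,(U\rho U^\dagger)^{\otimes m}$ is within $1/20$ in $\frac12\|\cdot\|_1$ of its value for Haar-random $U$.

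## 3 Limitations of interactive proofs

**Proof of Theorem A:** Run $V^{\mathsf O_V(x)}$ against $P^{\mathsf O_P(x_A)}$, and accept exactly when $V$ outputs "accept". This algorithm lies in $\mathsf A$, and its only queries to the unknown instance are those of $V$. By completeness, it accepts $x_A$ with probability at least $1-\delta$. By soundness, it accepts each $x\in\mathcal X_R$ with probability less than $\delta$. Hence it makes at least $m$ queries. $\square$

Over a classical channel, $P^{\mathsf O_P(x_A)}$ amounts to a fixed distribution for the next message given the transcript. Sampling from it needs no queries and no quantum memory. Theorem A therefore applies to all single-copy verifiers with classical communication.

## 4 Power of interactive proofs

### 4.1 Interactive proofs via shuffling

A *block* is a sequence of $m$ qudits that $V$ prepares and sends one at a time. Any coins used to prepare it are fresh and are then forgotten. The state of a block is the average over these coins.

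**Lemma 1** (Shuffling). *Suppose $V$ can send a data block using $m$ queries. Call its state $\omega$ and its unknown correct answer $b\in\{0,1\}$. Suppose $V$ can also send, without queries, decoy blocks $\omega_1,\dots,\omega_K$ with known answers $b_1,\dots,b_K$. Assume that for every promised instance:*

*(a) a fixed measurement of $P$ gives the correct answer with probability at least $19/20$ on each of $\omega,\omega_1,\dots,\omega_K$;*

*(b) some $j$ satisfies $b_j=b$ and $\frac12\|\omega-\omega_j\|_1\le1/10$.*

*Then there is an IP for $b$ with error $\delta$ in which $V$ makes $O(m\lambda)$ queries and sends $O(K^2\lambda)$ blocks. The prover makes no queries, and $V$ need not know its measurement.*

**Proof:** Put $L=100K$. One run of the protocol is as follows.

> **Algorithm 1: One shuffled run**
>
> 1. $V$ sends one data block and $L$ blocks of each decoy, in a secret uniformly random order.
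> 2. $P$ measures each block and returns its answer.
> 3. If some decoy received more than $L/10$ wrong answers, the run has no output. Otherwise it outputs the answer given for the data block.

**Completeness:** For each decoy, the number of wrong answers is binomial, with mean and variance at most $L/20$. By Chebyshev's inequality, it exceeds $L/10$ with probability at most $20/L$. So the run fails to output $b$ with probability at most $20K/L+1/20=1/4$.

**Soundness:** Replace the state of the data block by $\omega_j$ from (b). This changes the probability of any event by at most $1/10$. Now $L+1$ positions carry decoy $j$.

Condition on which decoy each position carries, and on all the answers. The prover's input does not depend on which of those $L+1$ positions is the data position, so the data position is still uniform among them. The run can have an output only if at most $L/10+1$ of these positions were answered wrongly. Hence the original run outputs $1-b$ with probability at most
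$$\frac{L/10+1}{L+1}+\frac1{10}<\frac14 .$$

**Amplification and complexity:** Perform $R=\lceil8\lambda\rceil$ runs in sequence. Output a bit if more than half of the runs output it, and abort otherwise. The two bounds above hold conditionally on earlier runs, since they allow the prover any initial state. By the Azuma–Hoeffding inequality, both errors are at most $e^{-R/8}<\delta$. Each run uses $m$ queries and $KL+1$ blocks. $\square$

### 4.2 Black-box interactive proofs for testing

**Corollary 2** (Every state test can be delegated). *Suppose a measurement on $m$ copies distinguishes two sets of states $Y_0,Y_1$ with error at most $1/20$. Then this task has a black-box IP with error $\delta$ in which a single-copy verifier makes $O(m\lambda)$ queries and the prover makes none.*

**Proof:** Inside each $Y_b$, choose a finite net of radius $1/(10m)$ for the metric $\frac12\|\cdot\|_1$. For each net point $\tau\in Y_b$, use the decoy $\tau^{\otimes m}$ with answer $b$. The data block is $\rho^{\otimes m}$. Condition (a) is the hypothesis, and (b) follows from $\|\rho^{\otimes m}-\tau^{\otimes m}\|_1\le m\|\rho-\tau\|_1$. $\square$

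For purity testing, symmetry reduces the net to two points.

**Proof of Theorem B:** Let $m$ copies suffice for $P$ to test purity with error $1/20$. Put $M(\rho)=\mathbf E\,(U\rho U^\dagger)^{\otimes m}$, where $U$ is as in Fact 3 if $d=2^n$ and is Haar-random otherwise. Apply Lemma 1 with data block $M(\rho)$ and decoys $M(I/d)$ and $M(|0\rangle\langle0|)$.

Conjugation by $U$ preserves the correct answer, which gives (a). If $\rho=I/d$, the data block equals the first decoy. All pure states have the same Haar average, so for pure $\rho$ the data block is within $1/10$ of the second decoy. This gives (b).

The honest prover can take $m=22$. Eleven SWAP tests all pass with probability $1$ on a pure state, and with probability at most $(3/4)^{11}<1/20$ on $I/d$. Since $m$ and $K$ are constants, the resource bounds follow. $\square$

### 4.3 Interactive proofs for learning

#### 4.3.1 Full and agnostic rank-$k$ tomography

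The prover will send an estimate $\sigma$ of $\rho$, and the verifier will check only that $\|\rho-\sigma\|_2$ is small. The next two lemmas show that this check is cheap and that it suffices. In both, $\Delta=\rho-\sigma$.

**Lemma 3** (Hilbert–Schmidt test). *Given a state $\sigma$ and $\eta\in(0,1]$, a measurement on $m=\lceil400/\eta^2\rceil$ copies of $\rho$ distinguishes $\|\Delta\|_2\le\eta/2$ from $\|\Delta\|_2\ge\eta$ with error at most $1/20$.*

**Proof:** The two-copy observable
$$H=\mathrm{SWAP}-\sigma\otimes I-I\otimes\sigma+\operatorname{tr}(\sigma^2)\,I\otimes I$$
has operator norm at most $3$, and its mean in $\rho^{\otimes2}$ is $\mu=\|\Delta\|_2^2$. Measure the observable $\bar H=\binom m2^{-1}\sum_{i<j}H_{ij}$. Its variance is the average covariance of two terms $H_{ij}$ and $H_{i'j'}$. There are three cases.

- Disjoint pairs have covariance $0$.
- Equal pairs form a fraction at most $4/m^2$ and have covariance at most $9$.
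- Pairs sharing one index form a fraction at most $4/m$. Their covariance is $\operatorname{tr}(\rho G^2)-\operatorname{tr}(\rho G)^2$, where $G=\operatorname{tr}_2[(I\otimes\rho)H]$. Since $G$ equals $\Delta$ plus a multiple of $I$, this is at most $\operatorname{tr}(\rho\Delta^2)\le\mu$.

Thus $\operatorname{Var}\bar H\le4\mu/m+36/m^2$. Compare the outcome with $\eta^2/2$. An error requires a deviation of at least $\eta^2/4$ when $\mu\le\eta^2/4$, and of at least $\mu/2$ when $\mu\ge\eta^2$. In both cases, Chebyshev's inequality bounds its probability by $16/(m\eta^2)+576/(m\eta^2)^2<1/20$. $\square$

**Lemma 4** (Truncation). *Let $\Pi$ project onto $k$ leading eigenvectors of a state $\sigma$. Put $s=\operatorname{tr}(\Pi\sigma)$ and $\hat\rho=\Pi\sigma/s$. Then every state $\tau$ of rank at most $k$ satisfies*
$$\|\rho-\hat\rho\|_1\le\|\rho-\tau\|_1+5\sqrt k\,\|\Delta\|_2 .$$

**Proof:** Put $\theta=\sqrt k\|\Delta\|_2$. By Cauchy–Schwarz, $\|\Pi'\Delta\|_1=\|\Delta\Pi'\|_1\le\theta$ for every projector $\Pi'$ of rank at most $k$. Since $\Pi$ commutes with $\sigma$,
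$$\rho-\Pi\sigma=\Pi\Delta+\Pi^\perp\Delta\Pi+\Pi^\perp\rho\,\Pi^\perp .$$
The first two terms each have trace norm at most $\theta$. The last is positive, with trace $1-s-\operatorname{tr}(\Pi\Delta)\le1-s+\theta$. Also $\|\Pi\sigma-\hat\rho\|_1=1-s$. Therefore
$$\|\rho-\hat\rho\|_1\le2(1-s)+3\theta .$$
Now let $\Pi'$ project onto the support of $\tau$. Then $\operatorname{tr}(\Pi'\sigma)\le s$, so
$$\|\rho-\tau\|_1\ge2\operatorname{tr}\big(\Pi'(\tau-\rho)\big)\ge2(1-s)-2\theta .$$
Subtracting gives the claim. $\square$

**Proof of Theorem C:** Put $\eta=\varepsilon/(5\sqrt k)$.

> **Algorithm 2: IP for agnostic rank-$k$ tomography**
>
> 1. $P$ runs Fact 1 with accuracy $\eta/2$ and error $\delta/2$, and sends a description of the result $\sigma$. If it is not a state, $V$ aborts.
> 2. Using Corollary 2 with error $\delta/2$, the parties run the test of Lemma 3.
> 3. If the result is "$\|\rho-\sigma\|_2\le\eta/2$", then $V$ outputs $\hat\rho$ from Lemma 4. Otherwise it aborts.

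By Lemma 4, $\hat\rho$ is valid whenever $\|\rho-\sigma\|_2\le\eta$.

**Completeness:** With probability at least $1-\delta$, we have $\|\rho-\sigma\|_2\le\eta/2$ and Step 2 reports this.

**Soundness:** Condition on $\sigma$. An invalid output requires $\|\rho-\sigma\|_2>\eta$. In that case, Step 2 reports closeness with probability less than $\delta/2$.

**Complexity analysis:** The verifier makes $O(\lambda/\eta^2)=O(k\lambda/\varepsilon^2)$ queries. The prover makes $O(d\lambda/\eta^2)=O(dk\lambda/\varepsilon^2)$. $\square$

#### 4.3.2 Agnostic stabilizer learning

Theorem D requires efficiency, so we cannot use a net. However, the only measurement to be delegated is a Bell measurement, and two kinds of decoy suffice for it.

For $a=(u,v)\in\mathbb F_2^{2n}$, put $W_a=X^uZ^v$. Let $\Phi_a$ be the projector onto the Bell state of two $n$-qubit registers with $Z_i\otimes Z_i=(-1)^{u_i}$ and $X_i\otimes X_i=(-1)^{v_i}$ for all $i$. Write $\psi=|\psi\rangle\langle\psi|$ and $\langle Q\rangle=\operatorname{tr}(Q\psi)$, and define
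$$q(a)=\operatorname{tr}(\Phi_a\psi^{\otimes2}),\qquad F=\max_S|\langle S|\psi\rangle|^2,\qquad A=2^{-n}\sum_{Q\in\{I,X,Y,Z\}^{\otimes n}}\langle Q\rangle^6 .$$

**Lemma 5** (A proxy for stabilizer fidelity). *We have $F^6\le A\le(1+3F)/4$. Moreover, $A=\mathbf E(-1)^{u\cdot v}$, where $(u,v)$ is the sum of three independent samples from $q$.*

**Proof:** The fidelity $F$ is the average of $\langle Q\rangle$ over the $2^n$ signed Paulis that stabilize an optimal $S$. Jensen's inequality gives $F^6\le A$.

Since $\psi$ is pure, $p(Q)=2^{-n}\langle Q\rangle^2$ is a probability distribution. If $Q$ and $Q'$ anticommute, then $(xQ+yQ')^2=(x^2+y^2)I$ for real $x,y$, so $\langle Q\rangle^2+\langle Q'\rangle^2\le1$. Hence all Paulis with $\langle Q\rangle^2>1/2$ lie in one maximal commuting set $\mathcal G$. Its joint eigenbasis $\mathcal B$ consists of stabilizer states, and dephasing $\psi$ in that basis gives $2^{-n}\sum_{Q\in\mathcal G}\langle Q\rangle Q$. Computing the purity of this state in two ways gives
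$$p(\mathcal G)=\sum_{S\in\mathcal B}|\langle S|\psi\rangle|^4\le F .$$
Thus $A=\mathbf E_{Q\sim p}\langle Q\rangle^4\le p(\mathcal G)+\frac14(1-p(\mathcal G))\le(1+3F)/4$.

Finally, since $Y=iXZ$, the number $A$ is the mean in $\psi^{\otimes6}$ of
$$2^{-n}\sum_QQ^{\otimes6}=\prod_{j=1}^n\tfrac12\big(I+X_j^{\otimes6}+Z_j^{\otimes6}-X_j^{\otimes6}Z_j^{\otimes6}\big).$$
On a product of three Bell states whose labels sum to $(u,v)$, the $j$th factor acts as $(-1)^{u_jv_j}$. $\square$

Since $1-F^6\le6(1-F)$, the lemma implies
$$1-F\ \le\ \tfrac43(1-A)\ \le\ 8(1-F).\tag{1}$$

**Lemma 6** (Verified Bell sampling). *For $\gamma\in(0,1]$, there is an IP with error $\delta$ for estimating $A$ to within $\gamma$. The single-copy verifier makes $O(\lambda/\gamma^2)$ queries, sends $O(n\lambda/\gamma^2)$ qubits and uses only single-qubit operations. The prover makes no queries.*

**Proof:** Put $T=\lceil3\ln(8/\delta)\rceil$ and $N=\lceil4T/\gamma^2\rceil$.

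> **Algorithm 3: IP for estimating $A$**
>
> 1. In each of $18N$ rounds, $V$ sends two registers, one after the other, and $P$ returns their Bell label $c$. The verifier secretly picks one of three round types uniformly at random.
>    - *Data:* For uniform $r,s\in\mathbb F_2^{2n}$, send $W_r|\psi\rangle$ and $W_{r+s}|\psi\rangle$. The decoded sample is $c+s$.
>    - *$Z$-test:* For uniform $x,y\in\mathbb F_2^n$, send $|x\rangle$ and $|y\rangle$. The first half of $c$ must equal $x+y$.
>    - *$X$-test:* Do the same in the Hadamard basis. The second half of $c$ must equal $x+y$.
> 2. At the end, $V$ aborts if a test failed or if there were fewer than $3N$ data rounds.
> 3. Otherwise $V$ splits the first $3N$ decoded samples into triples. It outputs the average of $(-1)^{u\cdot v}$ over the $N$ triple sums $(u,v)$.

We first describe the experiment in an equivalent way. The Bell states are joint eigenvectors of the operators $W_r\otimes W_r$, with distinct characters. Averaging over $r$ therefore dephases in the Bell basis. Conjugation by $I\otimes W_s$ shifts labels by $s$. So, given $s$, a data message has state $\sum_aq(a)\Phi_{a+s}$. Given $x+y$, a test message is the uniform mixture of those $\Phi_e$ whose checked half equals $x+y$.

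The verifier needs to retain only the type and either $s$ or $x+y$. Each round is thus equivalent to the following:

> Draw a uniform label $e$, a sample $a\sim q$ and a uniform type, all independently. **Send $\Phi_e$, whatever the type.** In a test, compare the relevant halves of $c$ and $e$. In a data round, set $s=e+a$, so that the decoded sample is $a+(c+e)$.

Call the output computed from the samples $a$ themselves the *ideal estimate*. By Lemma 5 and Hoeffding's inequality, it differs from $A$ by more than $\gamma/2$ with probability at most $2e^{-N\gamma^2/8}\le\delta/4$.

**Completeness:** The honest prover always returns $c=e$. All tests pass, and the output is the ideal estimate. By Hoeffding's inequality, there are too few data rounds with probability at most $e^{-N}\le\delta/8$.

**Soundness:** The set $B$ of rounds with $c\ne e$ is independent of the types, and so are the values $c+e$. For each round in $B$, at least one of the three types would expose the error. Hence the probability that $|B|>T$ and all tests pass is at most $(2/3)^T\le\delta/8$. If $|B|\le T$, any output is within $2T/N\le\gamma/2$ of the ideal estimate. The total error is at most $\delta/8+\delta/4<\delta$.

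**Complexity analysis:** Each round uses at most two queries and sends $2n$ qubits. $\square$

**Proof of Theorem D:** Put $\gamma=\varepsilon/50$. Steps 1–3 below are each run with accuracy $\gamma$ and error $\delta/3$.

> **Algorithm 4: IP for 8-agnostic stabilizer learning**
>
> 1. $P$ runs Fact 2 within its copy budget and sends stabilizer generators for the result $S$, or for $|0^n\rangle$ if there is no result. If the message is malformed, $V$ aborts.
> 2. $V$ obtains an estimate $\hat\ell$ of $\ell(S)$ by measuring $|S\rangle\langle S|$ on $O(\lambda/\gamma^2)$ copies.
> 3. $V$ obtains an estimate $\hat A$ of $A$ by Lemma 6, and aborts if that protocol aborts.
> 4. $V$ outputs $S$ if $\hat A\le0.42$ or $\hat\ell\le\frac43(1-\hat A)+4\gamma$. Otherwise it aborts.

**Soundness:** Except with probability at most $2\delta/3$, either $V$ aborts before Step 4 or both estimates are accurate. Assume the latter.

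If $\hat A\le0.42$, then $F^6\le A\le0.44<(7/8)^6$. So $8(1-F)>1$, and every $S$ is valid. If the second condition of Step 4 holds, then (1) gives
$$\ell(S)\le\tfrac43(1-A)+7\gamma\le8(1-F)+\varepsilon .$$

**Completeness:** With probability at least $1-\delta$, both estimates are obtained and accurate, and the learner succeeds if its promise $F\ge1/5$ holds. If $F<1/5$, then $A<0.4$ by Lemma 5, so $\hat A\le0.42$. If $F\ge1/5$, then (1) gives
$$\hat\ell\le1-F+2\gamma\le\tfrac43(1-\hat A)+4\gamma .$$
In both cases $V$ outputs $S$, which is valid by the soundness calculation.

**Complexity analysis:** The query bounds follow from Fact 2, Step 2 and Lemma 6. Step 2 uses a Clifford circuit of polynomial size on one copy at a time. The verifier's remaining work and all messages also have polynomial size. $\square$
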